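# Memorization by Wide Fully Complex Perceptrons with Poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fully complex activation functions $\tanh z$ and $\tan z$ have poles. A pole is met with probability zero, so poles have been regarded as harmless. We ask what they do to training when the hidden layer is wide. We consider one hidden layer of $N$ neurons, trained by gradient flow on the squared error from independent random weights. The hidden weights are Gaussian, or uniform in a disc large enough to reach a pole at every training input. For a fixed training set and any output scale between $1/N$ and $1$, we prove that as $N\to\infty$ the network fits the data with probability tending to one, while the change of its output at any other fixed input tends to zero in probability. Each pattern is fitted essentially by a single neuron, which moves one of its poles toward that input. The errors drop abruptly, at times whose rescaled limits are independent Weibull variables of shape $2/3$. At output scale $N^{-1/2}$, the failure to generalize persists for up to $N^{1/60}$ separated patterns, whereas a disc too small to reach a pole gives ordinary kernel regression. We also identify the normalized untrained network, in the limit, as a logarithmically correlated Gaussian field.

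## 1 Introduction

By Liouville's theorem, a nonconstant analytic activation function cannot be bounded on the whole complex plane. Kim and Adalı (2003) accepted this and built the fully complex multilayer perceptron (MLP) from elementary transcendental functions, among them $\tanh z$ and $\tan z$. They argued that singularities confined to a null set do not prevent convergence with probability one. They also reported that training is untroubled within the radius $\pi/2$, but becomes sensitive when the domain includes singular points and the initial weights are not small enough. What happens beyond that radius was left unexplained.

The measure-zero argument concerns one neuron at a time. Among $N$ random neurons, some preactivation lies within about $N^{-1/2}$ of a pole. The derivative of that neuron is of order $N$, so its squared gradient is about $N$ times that of all the ordinary neurons together. This suggests a question: *what does a wide fully complex MLP learn once its initial weights can reach the poles?*

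In this letter, we answer the question for one hidden layer trained by gradient flow, when a pole is within reach at every training input. The network memorizes. For each pattern, the few neurons that start near a pole race toward it. The winner absorbs almost all of the error on that pattern, and training ends before the output has changed appreciably at any other fixed input. This happens at the kernel scale, the mean-field scale, and the unnormalized scale alike. The race can be solved exactly, which gives the limiting law of the learning times.

Section 2 reviews earlier work and fixes the model. Section 3 states the results, and section 4 works through an example. Section 5 is a summary. The proofs of the three theorems are collected in the appendix.

## 2 Wide Complex-Valued MLPs

**2.1 Earlier Work.** A wide random network with a regular activation function is approximately a Gaussian process (Neal, 1996). Its training is governed by a fixed kernel at output scale $N^{-1/2}$ (Jacot, Gabriel, & Hongler, 2018; Du, Zhai, Póczos, & Singh, 2019; Chizat, Oyallon, & Bach, 2019), and by a transport equation at scale $1/N$ (Mei, Montanari, & Nguyen, 2018; Chizat & Bach, 2018). Yang and Hu (2021) classified such limits, and Tan, Xie, Jiang, and Zhou (2022) extended the kernel limit to complex weights. The regularity assumptions of these theories exclude poles.

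Singular activation functions have been examined at initialization. Long and Sedghi (2019) showed that the real function $1/x$ destroys the Gaussian limit. Divergent negative moments of complex Gaussian weights occur in Capuozzo, Robinson, and Suzzoni (2025). The normalization $\sqrt{N\log N}$ for sums of random Cauchy kernels is known from the theory of random polynomials (Kabluchko & Seidel, 2019; O'Rourke & Williams, 2020), and theorem 1a is a version of that limit theorem.

Two results on training are close in spirit to ours. Heavy-tailed weights can make the limiting kernel random (Favaro, Fortini, & Peluchetti, 2022), and specially designed activation functions can add spikes to a smooth fit (Haas, Holzmüller, von Luxburg, & Steinwart, 2023). Here the weights may be bounded, the activation function is standard, and the smooth part of the fit disappears. We know of no earlier analysis of wide-network training in the presence of poles.

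Voigtlaender (2023) showed that the uniform approximation claims of Kim and Adalı fail for $\tanh z$ and $\tan z$ on sets with interior. We do not use those claims.

**2.2 The Network and Its Training.** For an input $z\in\mathbb C^n$, put $x=(z,1)$. All inputs are taken to be nonzero. The network is

$$G(z)=\alpha\sum_{k=1}^N\beta_k\,\sigma(v_k^Tx),\qquad v_k=(W_k,\theta_k)\in\mathbb C^{n+1},\tag{2.1}$$

where the output scale $\alpha>0$ may depend on $N$. We take $\sigma=\tanh$, whose poles form the set $\Pi=i\pi(\mathbb Z+\frac12)$.

All initial weights are independent. The $\beta_k$ are uniform in the unit disc. The coordinates of the $v_k$ follow one of two laws:

- **(U)** the uniform law on the disc of radius $R$, as in Kim and Adalı's experiments;
- **(G)** a centered circular Gaussian law of fixed positive variance.

Given distinct inputs $z_1,\dots,z_m$ and targets $y_1,\dots,y_m\in\mathbb C$, let $e_j=G(z_j)-y_j$. We train all weights by gradient flow on $\frac12\sum|e_j|^2$. This is fully complex backpropagation in the limit of small learning rate:

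$$\dot\beta_k=-\alpha\sum_je_j\overline{\sigma(v_k^Tx_j)},\qquad \dot v_k=-\alpha\bar\beta_k\sum_je_j\overline{\sigma'(v_k^Tx_j)}\,\bar x_j.\tag{2.2}$$

We write $G_t$ for the network at time $t$. The symbols $O_P$ and $o_P$ denote orders in probability as $N\to\infty$.

Since $\tan u=-i\tanh(iu)$, and rotating the weights preserves both the initialization and the flow, every result below also holds for $\tan$.

## 3 Learning by a Wide Fully Complex MLP

**3.1 Background.** One number tells whether the poles are within reach.

**Definition 1.** *Pole intensity. Let $\rho_z$ be the density of the initial preactivation $v_k^Tx$, which is continuous. The pole intensity at $z$ is $\lambda(z)=\sum_{p\in\Pi}\rho_z(p)$.*

Under (G), $\lambda(z)>0$ however small the variance. Under (U),

$$\lambda(z)>0\iff R\,(1+\|z\|_1)>\pi/2.\tag{3.1}$$

Below this threshold, the standard kernel argument cited in section 2.1 applies. We record it for comparison. Let

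$$\Theta(z,z')=\mathbb E\Big[\sigma(v^Tx)\overline{\sigma(v^Tx')}+|\beta|^2\sigma'(v^Tx)\overline{\sigma'(v^Tx')}\,x^T\bar x'\Big].$$

**Proposition 1.** *Assume (U) and $\alpha=N^{-1/2}$. Fix the data and a test input $z_0$, with $R(1+\|z_j\|_1)<\pi/2$ for $0\le j\le m$. With probability tending to one the errors converge to zero, and*

$$G_\infty(z_0)-G_0(z_0)=-\Theta(z_0,Z)\,\Theta(Z,Z)^{-1}e(0)+o_P(1),\qquad Z=(z_1,\dots,z_m).$$

*Proof.* The meromorphic functions $v\mapsto\sigma(v^Tx_j)$ have different polar hyperplanes. They are therefore linearly independent, and $\Theta(Z,Z)$ is positive definite.

All preactivations start at a fixed distance from $\Pi$. Hence $e(0)=O_P(1)$, and the empirical kernel $\Theta_N$ converges to $\Theta$. We have $\dot G(z)=-\Theta_N(z,Z)e$. As long as $\Theta_N(Z,Z)\ge\frac12\Theta(Z,Z)$, the errors decay exponentially. By equation 2.2, each neuron then moves by $O_P(N^{-1/2})$, and so does $\Theta_N$. The inequality thus persists for all time, and integration gives the formula. ∎

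**3.2 A Neuron Near a Pole.** The following calculation motivates the main theorem and is made rigorous in the appendix.

Near a pole, $\sigma'=1-\sigma^2\approx-\sigma^2$. The contribution of such a neuron to $G(z_j)$ therefore moves in the direction $-e_j$, at a speed proportional to the fourth power of its own modulus. After rotation and rescaling, it obeys

$$\frac{d\psi}{ds}=a|\psi|^4,\qquad \psi\in\mathbb C,\quad a>0.\tag{3.2}$$

Blow-up of $\psi$ means that the preactivation reaches the pole.

**Lemma 1.** *Let $\tau=\tau(\psi_0,a)\in(0,\infty]$ be the blow-up time of equation 3.2 from $\psi_0$.*

1. *$\tau\ge1/(3a|\psi_0|^3)$.*
2. *$|\psi(s)|\le\max\{|\psi_0|,(a(\tau-s))^{-1/3}\}$ for $s<\tau$.*
3. *The set $\{\zeta\in\mathbb C:\tau(1/\zeta,a)\le s\}$ has area $3(\pi/2)^{1/3}(as)^{2/3}$.*

*Proof.* Part 1 follows from $|\psi|'\le a|\psi|^4$.

The solution moves to the right along a horizontal line, and its modulus decreases while $\operatorname{Re}\psi<0$. Afterward, the remaining time is at most

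$$a^{-1}\int_0^\infty(|\psi|^2+q^2)^{-2}\,dq\le a^{-1}|\psi|^{-3}.$$

This gives part 2.

For part 3, write $1/\zeta=X+iY$. The area element in $\zeta$ is $|\psi|^{-4}\,dX\,dY=a\,|d\tau|\,dY$. The whole line at height $Y$ is traversed in time $\pi/(2a|Y|^3)$. The area is therefore

$$\int_{\mathbb R}\min\Big\{as,\frac{\pi}{2|Y|^3}\Big\}\,dY=3(\pi/2)^{1/3}(as)^{2/3}.\qquad∎$$

**3.3 Main Results.** We begin with the untrained network. Put $g_N=G_0/(\alpha\sqrt N)$.

**Theorem 1.** *Assume (U) or (G).*

*(a) At finitely many distinct inputs $z_j$, the values $g_N(z_j)/\sqrt{\log N}$ converge in law to independent centered circular Gaussian variables of variances $\pi\lambda(z_j)/2$.*

*(b) For bounded, compactly supported test functions $\varphi$, the integrals $\int g_N\varphi$ converge jointly in law to those of a centered circular Gaussian field. Its covariance satisfies*

$$\Gamma(z,z')=\tfrac12\mathbb E\Big[\sigma(v^Tx)\overline{\sigma(v^Tx')}\Big]=(\pi\lambda(z)+o(1))\log\frac1{|z-z'|}\qquad(z'\to z).$$

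Where $\lambda>0$, the limit thus exists only as a generalized function. The next theorem is our main result.

**Theorem 2.** *Assume (U) or (G), and $1/N\le\alpha\le1$. Fix the training data, with $\lambda(z_j)>0$ for every $j$. Then the following hold as $N\to\infty$.*

*(a) Exact fit. With probability tending to one, the flow exists for all time and converges to a point with zero error. The entire weight vector moves by $O_P(N^{-1/2})$ in Euclidean norm.*

*(b) No generalization. For every fixed input $z_0$ outside the training set,*

$$\sup_{t\ge0}|G_t(z_0)-G_0(z_0)|=O_P\big(\alpha N^{-1/2}\log^2N\big).$$

*(c) One neuron per pattern. With probability tending to one, there are distinct neurons $k_1,\dots,k_m$ such that the contribution of $k_j$ to $G(z_j)$ changes by $-(1+o_P(1))e_j(0)$. The absolute changes in the contributions of all other neurons to $G(z_j)$ sum to $o_P(|e_j(0)|)$.*

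*(d) Learning times. For $0<q<1$, let $T_j(q)$ be the first time at which $|e_j|\le q|e_j(0)|$. Then $T_j(q)/T_j(q')\to1$ in probability for any fixed $q,q'\in(0,1)$. The variables $\alpha N^{3/2}|e_j(0)|\,T_j(q)$ converge jointly in law to independent variables $\tau_j^*$ with*

$$\mathbb P(\tau_j^*>s)=\exp\Big(-\tfrac94\big(\tfrac\pi2\big)^{1/3}\lambda(z_j)\,\|x_j\|^{4/3}s^{2/3}\Big).\tag{3.3}$$

By part c, the preactivation of neuron $k_j$ ends at distance $(1+o_P(1))\,\alpha|\beta_{k_j}|/|e_j(0)|$ from a pole. The pattern is stored in the position of that pole.

The last theorem lets the training set grow. It also allows the targets to depend on the initial weights.

**Theorem 3.** *Assume (U) or (G). Let $\alpha=N^{-1/2}$ and $L=N^{1/60}$, and let $\mathcal X$ be a fixed compact set of nonzero inputs on which $\lambda>0$. For each $N$, take deterministic inputs $z_0,z_1,\dots,z_m\in\mathcal X$, with $m\le L$ and mutual distances at least $1/L$. With probability tending to one, the following holds simultaneously for all targets with $|y_j|\le2L$. The flow on $z_1,\dots,z_m$ exists for all time and converges to zero error, and*

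$$\sup_{t\ge0}|G_t(z_0)-G_0(z_0)|\le CN^{-1/2},$$

*where $C$ depends only on $\mathcal X$ and the initial law.*

The proof shows that $|G_0(z_j)|\le L$ for all $j$ with probability tending to one. Theorem 3 therefore also covers the centered model $G-G_0$ with targets of modulus at most $L$. Subtracting the initial output does not restore generalization.

## 4 A Simple Example

Kim and Adalı identify a nonlinear system from three binary taps, so that $z\in\{-1,1\}^3$. All eight inputs have the same threshold in equation 3.1, namely $R=\pi/8$.

Take $\alpha=N^{-1/2}$ and train on some of these inputs. For $R<\pi/8$, proposition 1 predicts the remaining ones by kernel regression. For $R>\pi/8$, theorem 2 says that training has asymptotically no effect on them.

Now take Gaussian weights with unit preactivation variance, $\alpha=1/N$, and nonzero targets. Then

$$\lambda=\frac2\pi\sum_{l\ge0}e^{-\pi^2(l+1/2)^2}\approx0.054,$$

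and the right side of equation 3.3 is approximately $\exp(-0.356\,s^{2/3})$. The initial output tends to zero in probability, so $e_j(0)\to-y_j$. The limiting median of $\sqrt N\,T_j$ is then about $2.7/|y_j|$. The probability that pattern $j$ is learned first tends to

$$|y_j|^{2/3}\Big/\sum_l|y_l|^{2/3}.$$

At every fixed input outside the training set, the output of the trained network tends to zero in probability.

These numbers are computed from the theorems. Kim and Adalı's simulations used three hidden neurons and, for $\tanh$ and $\tan$, radii far below $\pi/8$. We do not claim to explain their measured convergence rates.

## 5 Summary

For a wide $\tanh$ or $\tan$ network with one hidden layer, it matters whether the initial preactivations can reach modulus $\pi/2$. If they cannot, gradient flow at scale $N^{-1/2}$ performs kernel regression. If they can at every training input, the flow stores each pattern in one pole and asymptotically learns nothing at other fixed inputs. This holds for every output scale between $1/N$ and $1$. Gaussian initialization always falls in the second case, although a small variance postpones the effect to very large widths.

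We have not treated deeper networks, finite learning rates, or training sets on which $\lambda$ vanishes at only some inputs. The exponent $1/60$ is not optimized.

The other singular activation functions of Kim and Adalı also remain open. The derivative is locally square integrable for $\arcsin$ and $\operatorname{arcsinh}$, and it fails to be so only logarithmically for $\arctan$ and $\operatorname{arctanh}$. Their wide limits may therefore be quite different.

## Appendix

**Preliminary estimates.** Put $\delta(u)=\min\{1,\operatorname{dist}(u,\Pi)\}$. Then

$$1+|\sigma|\asymp\delta^{-1},\qquad|\sigma'|\le C\delta^{-2},\qquad\delta|\sigma|\to1\ \text{ as }\delta\to0.\tag{A.1}$$

For a random neuron, write $\delta$ and $\delta'$ for the values at two distinct inputs $z,z'$ in a bounded set. Continuity of $\rho_z$ gives $\mathbb P(\delta\le a)=(\pi\lambda(z)+o(1))a^2$ as $a\to0$.

Conditioning on $W$ and using the density of $\theta$ gives $\mathbb P(\delta\le a\mid W)\le Ca^2$. The difference $\Delta=W^T(z'-z)$ of the two preactivations is $|z-z'|$ times a variable whose density has a fixed Gaussian majorant. Hence

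$$\mathbb P(\operatorname{dist}(\Delta,i\pi\mathbb Z)\le a)\le Ca^2|z-z'|^{-2}.\tag{A.2}$$

If $\delta\le a\le a'<1$ and $\delta'\le a'$, then $\operatorname{dist}(\Delta,i\pi\mathbb Z)\le2a'$. By symmetry, for all $a,a'\le1$,

$$\mathbb P(\delta\le a,\ \delta'\le a')\le C|z-z'|^{-2}a^2a'^2.\tag{A.3}$$

Integrating these tail bounds gives

$$\mathbb E[\delta^{-4};\delta>a]\le Ca^{-2},\qquad\mathbb E[\delta^{-2}\delta'^{-2};\ \delta,\delta'\ge1/N]\le C|z-z'|^{-2}\log^2N.\tag{A.4}$$

Throughout, $h=N^{-1/2}$.

**Proof of Theorem 1.** (a) Replace each summand at $z_j$ by zero when $\delta<h\log^{-1/4}N$. The probability that this alters any sum is $O(\log^{-1/2}N)$.

The remaining summands of $g_N/\sqrt{\log N}$ are uniformly $o(1)$. They are centered and circular because $\beta$ is. By equation A.1,

$$\mathbb E[|\sigma|^2;\delta\ge a]=(2\pi\lambda+o(1))\log(1/a),$$

and $\mathbb E|\beta|^2=\frac12$. The variances therefore converge to $\pi\lambda(z_j)/2$. The covariances tend to zero, since $\mathbb E[\delta^{-1}\delta'^{-1}]<\infty$ by equation A.3. The Lindeberg theorem now applies.

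(b) We use two elementary estimates, the second as $\Delta\to0$:

$$\int_{|w|<1}\frac{dA(w)}{|w||w+\Delta|}\le C\Big(1+\log^+\frac1{|\Delta|}\Big),\qquad\int_{|w|<1}\frac{dA(w)}{w\,\overline{(w+\Delta)}}=2\pi\log\frac1{|\Delta|}+O(1).$$

The first gives

$$\mathbb E[\delta^{-1}\delta'^{-1}\mid W]\le C\big(1+\log^+(1/\operatorname{dist}(\Delta,i\pi\mathbb Z))\big).$$

By equation A.2, the right side has $L^2$ norm at most $C(1+\log^+(1/|z-z'|))$. This bound is locally integrable in $(z,z')$. The summands of $\int g_N\varphi$ thus have finite variance, and the central limit theorem gives the Gaussian field.

Let $\rho$ be the density of $\theta$. Almost surely, it is continuous at all the points $p-W^Tz$ with $p\in\Pi$. The second estimate then gives

$$\mathbb E\big[\sigma(v^Tx)\overline{\sigma(v^Tx')}\mid W\big]=\Big(2\pi\sum_p\rho(p-W^Tz)+o(1)\Big)\log\frac1{|\Delta|}.$$

Divide by $\log(1/|z-z'|)$. The quotient converges in probability, and it is uniformly integrable by the $L^2$ bound. The expectation of the sum over $p$ is $\lambda(z)$, which proves the formula for $\Gamma$. ∎

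**The rescaled flow.** Let $\sigma_{kj}$, $\sigma'_{kj}$, and $\delta_{kj}$ be the values for neuron $k$ at input $z_j$, where $j=0$ denotes the test input. Put

$$f_{kj}=h\beta_k\sigma_{kj},\qquad r_j=\frac h\alpha e_j=\sum_kf_{kj}-\frac h\alpha y_j,$$

and multiply time by $\alpha^2h^{-4}$. Equation 2.2 then holds with $\alpha e_j$ replaced by $h^3r_j$. Consequently,

$$\dot f_{kj}=-\sum_{l=1}^mK^k_{jl}r_l,\qquad K^k_{jl}=h^4\big(\sigma_{kj}\bar\sigma_{kl}+|\beta_k|^2\sigma'_{kj}\bar\sigma'_{kl}\,x_j^T\bar x_l\big).\tag{A.5}$$

Since $\sigma'=1-\sigma^2$,

$$K^k_{jj}=|\beta_k|^{-2}\big(\|x_j\|^2\,|f_{kj}^2-h^2\beta_k^2|^2+h^2|f_{kj}|^2\big).\tag{A.6}$$

Define the *clock* of pattern $j$ and the *path length* of neuron $k$ by

$$s_j(t)=\int_0^t|r_j|,\qquad\ell_k(t)=\int_0^t\big(|\dot\beta_k|+\|\dot v_k\|\big).$$

While $|\beta_k|\le2$, equation A.1 gives

$$\dot\ell_k\le Ch^3\sum_{j=1}^m\delta_{kj}^{-2}\dot s_j,\qquad|K^k_{jl}|\le Ch^4\delta_{kj}^{-2}\delta_{kl}^{-2},\qquad|\dot f_{kj}|\le Ch\,\delta_{kj}^{-2}\dot\ell_k.\tag{A.7}$$

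**Lemma 2.** *There is a constant $C_0$, depending only on a bound for the inputs, with the following property. Let $d_k=\min_{1\le j\le m}\delta_{kj}(0)$. Suppose that $\sum_js_j(t)\le\Sigma$ and $d_k^3\ge C_0\Sigma h^3$. Then on $[0,t]$ we have $|\beta_k|\le2$, $\ell_k\le C\Sigma h^3d_k^{-2}$, and $\delta_{kj}\ge\delta_{kj}(0)/2$ for $1\le j\le m$.*

*Proof.* The bounds on $\beta_k$ and $\delta_{kj}$ hold as long as $\ell_k\le d_k/(2\max_j\|x_j\|)$. During that time, equation A.7 gives $\ell_k\le C\Sigma h^3d_k^{-2}$. For large $C_0$ this is below half the threshold, so the threshold is never reached. ∎

**Proof of Theorem 2.**

*Step 1: The initial configuration.* Fix $\varepsilon>0$. Choose $S>1$ with $\mathbb P(\max_j\tau_j^*>S-1)<\varepsilon$. Then choose $A$ with $A^3>C_0mS+3S\max_j\|x_j\|^2$.

Let $\mathcal N_j=\{k:\delta_{kj}(0)\le Ah\}$ for $1\le j\le m$. Call a neuron *near* if it belongs to one of these sets, and *far* otherwise. By equation A.3, the sets are disjoint with probability tending to one.

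Let $\omega_j$ be the phase factor of $r_j(0)-\sum_{k\text{ near}}f_{kj}(0)$. For $k\in\mathcal N_j$, let $\phi_{kj}$ solve

$$\frac{d\phi}{ds}=-\omega_j\|x_j\|^2|\beta_k(0)|^{-2}|\phi|^4,\qquad\phi(0)=f_{kj}(0),\tag{A.8}$$

and let $\tau_{kj}$ be its blow-up time. The function $\psi_{kj}=-\bar\omega_j\phi_{kj}/|\beta_k(0)|$ solves equation 3.2 with $a=\|x_j\|^2|\beta_k(0)|$.

Condition on all hidden weights, all moduli $|\beta_k|$, and the phases of the far $\beta_k$. This fixes the $\omega_j$ and leaves the phases of the near $\beta_k$ independent and uniform. Moreover, $|1/\psi_{kj}(0)|=(1+o(1))\delta_{kj}(0)/h$.

By the tail estimates and the Poisson limit theorem, the point sets $\{1/\psi_{kj}(0):k\in\mathcal N_j\}$ therefore converge to independent Poisson processes. These have intensities $\lambda(z_j)$ on the disc of radius $A$ and carry independent marks $|\beta|$.

By part 1 of lemma 1, this disc contains every point with blow-up time at most $S$. The blow-up time is continuous almost everywhere, and $\mathbb E|\beta|^{2/3}=3/4$. Put $\tau_j=\min_{k\in\mathcal N_j}\tau_{kj}$. Part 3 of lemma 1 shows that the variables $\min(\tau_j,S)$ converge jointly to $\min(\tau_j^*,S)$. The limiting intensity of the blow-up times has no atoms.

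It follows that, for a small constant $c\in(0,1)$ and all large $N$, the following hold at time zero with probability at least $1-2\varepsilon$.

- **(i)** $|\mathcal N_j|\le1/c$. Every $k\in\mathcal N_j$ satisfies $|\beta_k|\ge c$, $\delta_{kj}\ge ch$, and $\delta_{kl}\ge c$ for $0\le l\le m$, $l\ne j$.
- **(ii)** $\sum_{k\notin\mathcal N_j}\delta_{kj}^{-4}\le h^{-4}/c$, and $\sum_k\delta_{kj}^{-2}\delta_{kl}^{-2}\le h^{-2}(\log^2N)/c$ for $0\le l\le m$, $l\ne j$.
- **(iii)** $\log^{1/4}N\le|r_j(0)|\le1/(ch)$.
- **(iv)** $\tau_j\le S-1$. The minimum is attained at a neuron $k_j$, and $\tau_{kj}\ge\tau_j+c$ for the other $k\in\mathcal N_j$.

Item i uses equation A.3. Item ii uses equation A.4, Markov's inequality, and the fact that all $\delta_{kj}\ge1/N$ with probability tending to one. The lower bound in item iii follows from theorem 1a, whose limit has no atoms; this is uniform in the deterministic shift $hy_j/\alpha$. The upper bound uses $\alpha\ge1/N$.

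The rest of the proof is deterministic on this event. Constants may depend on $\varepsilon$ and the data, but not on $N$. By items i and iii,

$$r_j(0)/|r_j(0)|=\omega_j+o(1).$$

By part 2 of lemma 1, there is a constant $M$ such that $|\phi_{kj}|\le M$ on $[0,\tau_j+c/2]$ for all $k\in\mathcal N_j\setminus\{k_j\}$.

*Step 2: A continuity argument.* Work on the maximal interval on which the flow exists and, for all $j$,

$$s_j<\tau_j+c/2,\qquad|f_{kj}|<M+1\ \ (k\in\mathcal N_j\setminus\{k_j\}),\qquad\ell_k<h^{1/2}\ \ (k\text{ near}).\tag{A.9}$$

Lemma 2 applies to all far neurons, with $\Sigma=mS$. A neuron $k\in\mathcal N_j$ keeps $c/2\le|\beta_k|\le2$ and $\delta_{kl}\ge c/2$ for $l\ne j$. Equation A.1 gives $h^2\delta_{kj}^{-2}\le C(1+|f_{kj}|^2)$. Hence, for such a neuron,

$$|K^k_{jl}|\le Ch^2(1+|f_{kj}|^2)\ \ (l\ne j),\qquad\dot\ell_k\le Ch(1+|f_{kj}|^2)\dot s_j+Ch^3\sum_l\dot s_l.\tag{A.10}$$

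We claim that

$$\sum_{k\ne k_j}\int|\dot f_{kj}|\le C.\tag{A.11}$$

For the far neurons, this follows from item ii and equation A.7. For $k\in\mathcal N_j\setminus\{k_j\}$, all the $K^k_{jl}$ are bounded. A near neuron of another pattern contributes at most $Ch\ell_k$. This proves the claim.

Put $F_j=f_{k_jj}$ and $\kappa_j=K^{k_j}_{jj}$. By equation A.11, the difference $r_j-F_j$ has total variation at most $C$. The loss decreases along the flow, so item iii gives $|F_j|\le C/h$. By equation A.10, the coefficients $K^{k_j}_{jl}$ with $l\ne j$ are then bounded. Therefore

$$\dot F_j=-\kappa_jr_j+\xi_j,\qquad\dot r_j=-\kappa_jr_j+\tilde\xi_j,\qquad\int\big(|\xi_j|+|\tilde\xi_j|\big)\le C.$$

Let $Q_j(t)=\int_0^t\kappa_j|r_j|$. The first equation gives $|F_j|\le Q_j+C$. The second gives

$$Q_j\le|r_j(0)|-|r_j(t)|+C\le|F_j(t)|+C.$$

Thus

$$\big||F_j|-Q_j\big|\le C.\tag{A.12}$$

*Step 3: The race.* Fix a large constant $B$. The constants $C$ below do not depend on $B$. Let $t_B$ be the time, if there is one, at which $Q_j$ reaches $B$.

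Before $t_B$ we have $|F_j|\le B+C$ and $r_j=r_j(0)+O(B)$. In particular, $r_j/|r_j|=\omega_j+o(1)$. Equations A.5, A.6, and A.10 give, for every $k\in\mathcal N_j$ and uniformly during this stage,

$$f_{kj}(t)=f_{kj}(0)-\omega_j\|x_j\|^2|\beta_k(0)|^{-2}\int_0^t|f_{kj}|^4\,ds_j+o(1).$$

Compare this with equation A.8. Gronwall's inequality with respect to $ds_j$ yields

$$f_{kj}(t)=\phi_{kj}(s_j(t))+o(1)$$

as long as $\phi_{kj}$ stays below any fixed bound.

Apply this first to $k_j$. The clock cannot reach the value at which $|\phi_{k_jj}|$ first equals $2(B+C)$, since $|F_j|\le B+C$. Hence $s_j<\tau_j$ throughout the stage. The other neurons of $\mathcal N_j$ consequently satisfy $|f_{kj}|\le M+o(1)$.

At time $t_B$ we have $|F_j|\ge B-C$. For large $B$, part 2 of lemma 1 therefore gives

$$\tau_j-CB^{-3}\le s_j(t_B)<\tau_j.\tag{A.13}$$

*Step 4: The winner absorbs the error.* After $t_B$, equations A.6 and A.12 give $|F_j|\le2Q_j$ and $\kappa_j\ge Q_j^4/C$. Since $dQ_j=\kappa_j\,ds_j$,

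$$\int_{t\ge t_B}ds_j\le CB^{-3},\qquad\int_{t\ge t_B}|F_j|^2\,ds_j\le C/B.\tag{A.14}$$

During this stage, the other $f_{kj}$ with $k\in\mathcal N_j$ change by at most $CB^{-3}+o(1)$.

For large $B$ and then large $N$, we have thus obtained $s_j\le\tau_j+c/4$ and $|f_{kj}|\le M+1/2$ for $k\in\mathcal N_j\setminus\{k_j\}$. Equations A.10 and A.14 give $\ell_k=O(h)$ for all near neurons. Every inequality in equation A.9 therefore holds with a margin.

The weights stay bounded. They also stay away from the poles at the training inputs, since $|F_j|\le C/h$. Hence the flow exists, and equation A.9 holds, for all time.

*Step 5: Conclusions.* For all neurons, near and far, we now have

$$\ell_k(\infty)\le Ch^3\sum_{j=1}^m\delta_{kj}(0)^{-2}.\tag{A.15}$$

The weights converge, and items i and ii give $\sum_k\ell_k(\infty)^2\le Ch^2$. Each $r_j$ converges and is integrable, so its limit is zero. This proves part a.

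Equation A.11 gives $F_j(\infty)-F_j(0)=-r_j(0)+O(1)$. Since $|r_j(0)|\to\infty$, this proves part c. It also shows that $t_B$ is finite.

For part b, we use $\delta_{kj}(0)\ge ch$ and the bound $\delta_{kj}(0)^{-1}\delta_{k0}(0)^{-1}\le Ch^{-1}\log N$ from item ii. Equation A.15 then gives

$$\ell_k/\delta_{k0}(0)\le Ch\log N.$$

Thus $\delta_{k0}$ stays above half its initial value. By equations A.7 and A.15 and item ii,

$$\sum_k\int|\dot f_{k0}|\le Ch^2\log^2N.$$

Multiplying by $\alpha/h$ proves part b.

For part d, let $\tilde T$ be the rescaled value of $T_j(q)$. Before $t_B$ we have $|r_j|=(1+o(1))|r_j(0)|$. So $t_B<\tilde T$, and equation A.13 gives

$$|r_j(0)|\,t_B=\tau_j+O(B^{-3})+o(1).$$

Between $t_B$ and $\tilde T$ we have $|r_j|\ge q|r_j(0)|$. Equation A.14 then gives $|r_j(0)|(\tilde T-t_B)\le CB^{-3}/q$. Since $B$ is arbitrary,

$$\alpha N^{3/2}|e_j(0)|\,T_j(q)=|r_j(0)|\,\tilde T=\tau_j+o(1).$$

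The right side has the same leading term for every $q$, and $\tau_j$ is bounded below by item i and part 1 of lemma 1. Part d follows from step 1 on letting $\varepsilon\to0$. ∎

**Proof of Theorem 3.** Here $r_j=e_j$ and $h=L^{-30}$. By continuity and compactness, $\mathbb P(\delta\le a)\ge ca^2$ uniformly on $\mathcal X$. Call a neuron *near pattern $j$* if $\delta_{kj}(0)\le hL^3$, and *far* if it is near no training pattern.

*Step 1: The initial configuration.* With probability tending to one, the following hold at time zero. None of them involves the targets.

- **(i)** All $\delta_{kj}\ge h/L$. The failure probability is at most $C(m+1)L^{-2}$.
- **(ii)** $\sum_k\delta_{kj}^{-2}\delta_{kl}^{-2}\le h^{-2}L^5$ for all $j\ne l$, including the index $0$. By equation A.4, the probability that this fails while item i holds is at most $CL^{-1}\log^2N$.
- **(iii)** $|G_0(z_j)|\le L$ for all $j$. After the truncation in item i the variance is $O(\log N)$, so Chebyshev's inequality applies.
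- **(iv)** Every near neuron has $|\beta_k|\ge L^{-4}$. The failure probability is at most $CmL^6L^{-8}$.
- **(v)** For each $j$ and each octant of the plane, some neuron has $\delta_{kj}\le hL$, $|\beta_k|\ge1/2$, and $f_{kj}$ in that octant. The failure probability is at most $8me^{-cL^2}$.

By item ii, a neuron near pattern $j$ has $\delta_{kl}(0)\ge L^{-11/2}$ for all $l\ne j$.

*Step 2: The patterns decouple.* Work on the maximal interval on which the flow exists, all $s_j<L^6$, and every neuron $k$ near a pattern $j$ satisfies $|f_{kj}|<L^2$ and $\ell_k<L^{-7}$.

Lemma 2 applies to the far neurons with $\Sigma=L^7$. For these neurons, item ii gives $\ell_k/\delta_{k0}(0)\le ChL^{13/2}\to0$. So their distances at the test input also stay above half their initial values.

A neuron near pattern $j$ keeps $|\beta_k|\ge L^{-4}/2$, and its distances $\delta_{kl}$ with $l\ne j$ stay above half their initial values. Equation A.1 gives

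$$\delta_{kj}\ge chL^{-6}\ge cL^{-9}\delta_{kj}(0).$$

By equation A.7, its path length is at most $ChL^{18}=CL^{-12}$, which improves the assumed bound.

Equation A.7 and item ii now give $\sum_k|K^k_{jl}|\le Ch^2L^{23}$ for $j\ne l$. Hence, for $0\le j\le m$,

$$\sum_{l\ne j}\sum_k\int|K^k_{jl}||r_l|\le\chi:=Ch^2L^{30}=Ch.\tag{A.16}$$

*Step 3: Each error decays.* Fix $j\ge1$, put $K=\sum_kK^k_{jj}$, and write $r_j(0)=\omega|r_j(0)|$ with $|\omega|=1$. Then $\dot r_j=-Kr_j+\xi$, where $\int|\xi|\le\chi$. Decompose

$$r_j=\omega a+b,\qquad a(t)=|r_j(0)|\exp\Big(-\int_0^tK\Big).$$

The remainder satisfies $\dot b=-Kb+\xi$ and $b(0)=0$. Therefore

$$\int Ka\le|r_j(0)|\le3L,\qquad\int K|b|\le\chi.$$

Since $0\le K^k_{jj}\le K$, equation A.5 shows that each $f_{kj}$ changes by at most $3L+2\chi$. It also shows that $\operatorname{Im}(\bar\omega f_{kj})$ changes by at most $2\chi$.

The first fact and item i give $|f_{kj}|\le CL$, which improves the assumed bound.

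By item v, some neuron starts with $|\operatorname{Im}(\bar\omega f_{kj})|\ge c/L$. The second fact keeps this quantity above $c/(2L)$. Equation A.6 then gives $K\ge L^{-4}/C$, and so

$$s_j\le CL^4\int K|r_j|\le CL^5.$$

This improves the last assumed bound.

The flow therefore stays in a compact set free of poles and exists for all time. It has finite length and integrable errors, so it converges to zero error. Equation A.16 with $j=0$ is the asserted bound at the test input. ∎
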